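\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SSet}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ML}{\mathrm{ML}}

\title{More Excitation Can Make Linear System Identification from a Finite Set Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample complexity bounds for identifying an LTI system from a finite set improve as the input power grows. We show that the sample complexity itself need not. For white Gaussian inputs and noise and zero initial state, we construct high-dimensional sets of stable systems that can be identified from two samples, but on which every estimator needs more than any prescribed number of samples once the input amplitude is raised by one percent. We then bound the largest factor by which additional excitation can increase the sample complexity, over sets of $N+1$ systems of arbitrary dimension. For the minimax estimator and a fixed failure probability $\delta\le 1/8$, this factor is $\Omega(\log\log N/\log\log\log N)$ and $O(\log\log N)$. For the maximum likelihood estimator at a given true system, it is $(1+o(1))\log N/\log(1/\delta)+O(1)$ as $\delta\to0$. The upper bounds need no stability assumption. No bound that is monotone in the excitation can approximate the sample complexity on all instances to within a smaller factor.
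\end{abstract}

\section{Introduction}
This paper asks whether a stronger input always makes it easier to decide which of finitely many linear time-invariant (LTI) models produced a noisy trajectory. The answer limits how accurate sample complexity bounds for this problem can be.

The question arises from the work of Chatzikiriakos and Iannelli~\cite{CI24}. For white Gaussian inputs, they give an upper bound for the maximum likelihood estimator (MLE) and an estimator-independent lower bound. Both are signal-to-noise ratio (SNR) conditions that become easier to meet as the input covariance grows. The authors observe that, according to both bounds, a higher SNR saves samples, and they attribute the gap between the bounds mostly to constants. One may thus hope that a refined SNR condition determines the sample complexity up to an absolute constant.

We show that this is impossible. The reason is that the state is driven by the noise as well as the input, and the two contributions can cancel. A weak input rarely cancels the noise. A stronger input also rarely cancels it in any one direction that separates two candidates. With many such directions, however, it is likely to do so in one of them, and to keep doing so for a long time.

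\paragraph*{Related Works}
Finite sample upper and lower bounds over a continuum of linear models were developed in~\cite{Sim18,JP19}. Finite model sets are treated in~\cite{CI24}, in switching control~\cite{SJ24} and in online reinforcement learning~\cite{MHJ25}. The closest later work is~\cite{CJI25}. It gives a lower bound, and an upper bound for a sequential rule, in terms of the same excitation energies, with thresholds of order $\log(1/\delta)$ and $\log(N/\delta)$. Misspecified sets are studied in~\cite{CI26}, whose authors suspect that lower bounds should depend on the size of the set. The lower bounds in~\cite{CI24,CJI25,CI26} compare two systems at a time. In our setting the optimal error for two systems is monotone in the excitation (Proposition~\ref{prop:two}), so such comparisons cannot reveal the effect studied here.

Classical results also favor more excitation. Additional inputs reduce asymptotic parameter variances~\cite{GMBK06}, and fixed-design Gaussian regressions with known variance are ordered by their information matrices~\cite{HT74}. For covariance sketches, \cite{Sk26} gives designs with equal pairwise Kullback--Leibler divergences whose minimax ranking changes with the number of repetitions. We know of no earlier example in which amplifying a white Gaussian input increases the optimal sample complexity by an unbounded factor.

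Several of our tools are borrowed. Splitting a trajectory into blocks and discarding conditional means is standard~\cite{Sim18,CJI25}. The change of measure in Proposition~\ref{prop:copies} comes from channel coding converses~\cite{PPV10}, and the halving in Theorem~\ref{th:upper} resembles Bourgain's recursion for Besicovitch sets of $k$-planes~\cite{Bou91}. Our estimator-independent examples are Assouad hypercubes~\cite{Tsy09}, and their cancellations are akin to deep fades~\cite{TV05}. Proposition~\ref{prop:reverse} uses exponential tilting as in~\cite{SGB67}.

\paragraph*{Contribution}
We work with a fixed horizon, zero initial state, white Gaussian signals and unrestricted dimensions.
\begin{itemize}
\item For $\delta\le1/8$, additional excitation increases the minimax sample complexity by a factor of at most $O(\log\log N)$, for stable and unstable systems alike (Theorem~\ref{th:upper}). A union bound would give only $O(\log N)$.
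\item For fixed $\delta$, a factor of order $\log\log N/\log\log\log N$ does occur (Theorem~\ref{th:lower}). An unbounded factor occurs for an arbitrarily small amplification (Theorem~\ref{th:percent}) and, in a separate example, for contractive systems over long horizons (Section~\ref{sec:example}).
\item For the instance-specific sample complexity of the MLE, which is the quantity bounded from above in~\cite{CI24}, we determine the worst-case factor with its leading constant as $\delta\to0$ (Theorem~\ref{th:mle}).
\end{itemize}
The worst-case factors are exactly the best approximation ratios that bounds monotone in the excitation can achieve (Corollary~\ref{cor:barrier}).

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\|x\|_P^2$ for $x^\top Px$, and $\succeq$ for the Loewner order. Logarithms are natural unless a base is shown. The standard normal distribution function is $\Phi$, and we use $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$. Probabilities under the system $\theta_i$ are written $\Prob_i$.

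\section{Preliminaries}
\subsection{Problem setup}
The data are generated by
\begin{equation}\label{eq:sys}
x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_0=0,
\end{equation}
with $x_t\in\R^{n_x}$ and $u_t\in\R^{n_u}$. The pair $(A_*,B_*)$ belongs to a known set $\SSet=\{\theta_0,\dots,\theta_N\}$ of distinct systems $\theta_i=(A_i,B_i)$, where $N\ge1$. After $T$ samples the learner has seen $\D_T=(u_0,x_1,\dots,u_{T-1},x_T)$. The following assumption is in force throughout.

\begin{assumption}
The vectors $w_t\sim\N(0,\Sigma_w)$ and $u_t\sim\N(0,\Sigma_u)$, $t\ge0$, are mutually independent, and $\Sigma_w,\Sigma_u\succ0$ are known.
\end{assumption}

The map from inputs and noise to $\D_T$ is linear and triangular with unit diagonal. Hence $\D_T$ is a centered Gaussian vector whose covariance has the same positive determinant under every system.

\subsection{Estimators and sample complexity}
The log-likelihood ratio of $\theta_j$ against $\theta_i$ is
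\begin{equation}\label{eq:llr}
L_{ij}(T)=\frac12\sum_{t=0}^{T-1}\Big(\|x_{t+1}-A_ix_t-B_iu_t\|^2_{\Sigma_w^{-1}}-\|x_{t+1}-A_jx_t-B_ju_t\|^2_{\Sigma_w^{-1}}\Big).
\end{equation}
Fix a failure probability $\delta\in(0,1/2)$. We use two notions of sample complexity and display only their dependence on $\Sigma_u$.
\begin{itemize}
\item $T_\opt(\Sigma_u)$ is the smallest $T\ge1$ for which some, possibly randomized, estimator satisfies $\max_i\Prob_i[\hat\theta(\D_T)\ne\theta_i]\le\delta$.
\item $T_\ML(\Sigma_u)$ is the smallest $T\ge1$ such that $\Prob_0[\max_{j\ge1}L_{0j}(t)\ge0]\le\delta$ for all $t\ge T$. This is the sample complexity of the MLE at the true system $\theta_0$, with ties counted as errors.
\end{itemize}
Distinct systems give distinct laws of $\D_2$, so both numbers are finite by Proposition~\ref{prop:pair} below. We also use the minimax theorem: for finitely many hypotheses, the smallest worst-case error probability is attained and equals the largest Bayes error over all priors~\cite{Fer67}.

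\begin{definition}[Price of excitation]
For $\bullet\in\{\opt,\ML\}$, let
\[
\rho_\bullet(N,\delta)=\sup\frac{T_\bullet(\Sigma_u')}{T_\bullet(\Sigma_u)},
\]
where the supremum runs over all dimensions, all sets of at most $N+1$ systems, all $\Sigma_w\succ0$ and all $\Sigma_u'\succeq\Sigma_u\succ0$.
\end{definition}

If more excitation never hurt, both prices would equal one.

\section{Finite sample identification under increased excitation}
\subsection{An upper bound on the price of excitation}\label{sec:upper}
Fix $\Sigma_u'\succeq\Sigma_u$ and a block length $\tau\ge1$. Let $\N(0,\Gamma_i)$, with density $f_i$, be the law of $\D_\tau$ under $\theta_i$ and the \emph{weak} excitation $\Sigma_u$. For $\alpha\in[0,1]$ put
\[
\beta_{ij}(\alpha)=\int f_i^{1-\alpha}f_j^{\alpha}.
\]
Under the \emph{strong} excitation $\Sigma_u'$, write $u_t=v_t+\tilde u_t$ with independent $v_t\sim\N(0,\Sigma_u'-\Sigma_u)$ and $\tilde u_t\sim\N(0,\Sigma_u)$. Cut the data into consecutive blocks $Y_1,Y_2,\dots$ of $\tau$ samples. Condition on the whole sequence $v$ and on $Y_1,\dots,Y_{b-1}$. By linearity of~\eqref{eq:sys},
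\begin{equation}\label{eq:block}
Y_b\sim\N(\mu_i,\Gamma_i)\quad\text{under }\theta_i,
\end{equation}
where $\mu_i$ is determined by $\theta_i$, $v$ and the state at the start of the block. Conditioning on $v$ leaves the likelihood ratios~\eqref{eq:llr} unchanged. Additional excitation thus shifts each hypothesis by its own mean. Such shifts do not weaken pairwise Chernoff bounds.

\begin{prop}\label{prop:pair}
Under $\theta_i$ and $\Sigma_u'$, condition on $v$ and on the first $b\ge0$ blocks. For all integers $k\ge1$ and $t\ge k\tau$ and all $\alpha\in[0,1]$, the log-likelihood ratio of $\theta_j$ against $\theta_i$ computed from the next $t$ samples is nonnegative with probability at most $\beta_{ij}(\alpha)^k$.
\end{prop}

To improve on a union bound, we use that the normalized difference of two independent draws from~\eqref{eq:block} has the law of the weakly excited data. The learner never sees two such draws. Their existence nevertheless forces a single draw to carry about half of the missing information, in the following sense.

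\begin{prop}\label{prop:copies}
Let $\tau\ge T_\opt(\Sigma_u)$. Let $p_i$ be the density of $\N(\mu_i,\Gamma_i)$ for arbitrary means $\mu_i$, and let $\bar p$ be any mixture of $p_0,\dots,p_N$. There is a probability vector $q$, depending measurably on the means and the mixture weights, such that
\[
\Prob_{Y\sim p_i}\big[\,q_i\,p_i(Y)^2\le\delta\,\bar p(Y)^2\,\big]\le\sqrt{2\delta}\qquad\text{for all }i.
\]
\end{prop}

Both propositions are proved in Appendix~\ref{app:blocks}.

\begin{theorem}\label{th:upper}
For all $N\ge1$ and $\delta\le1/8$,
\[
\rho_\opt(N,\delta)\le145\,\lceil\log_2\log_2(N+3)\rceil.
\]
\end{theorem}

\begin{proof}
Put
\[
\tau=T_\opt(\Sigma_u),\quad n=\lceil\log_2\log_2(N+3)\rceil,\quad m=13n,\quad\eta=\delta^{4n},\quad\gamma=\log(1/\eta).
\]
Then $n\ge1$, $2^{-n}\log(N+1)\le1$ and $\gamma\ge\log(1/\delta)\ge1$.

By the minimax theorem, it suffices to show that under $\Sigma_u'$ the Bayes error after $145n$ blocks is at most $\delta$ for every prior $\pi_0$. Revealing $v$ does not change the posterior, so we condition on $v$ throughout. Let $J\sim\pi_0$ be the true index, let $\pi_b$ be the posterior after $b$ blocks, and put $h_b=-\log\pi_b(J)$. We show that many blocks are informative, that each of them roughly halves $h_b$, and that the resulting short list of candidates can be resolved by pairwise comparisons.

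\emph{a) Counting informative blocks.}
For block $b$, apply Proposition~\ref{prop:copies} to the conditional densities $p_i$ in~\eqref{eq:block} and to $\bar p=\sum_i\pi_{b-1}(i)p_i$. The resulting vector $q^b$ is a function of the earlier blocks. Bayes' rule gives
\begin{equation}\label{eq:bayes}
h_b=h_{b-1}-\log\frac{p_J(Y_b)}{\bar p(Y_b)}.
\end{equation}
Call block $b$ \emph{good} if $q^b_J\,p_J(Y_b)^2>\delta\,\bar p(Y_b)^2$. Given $J$ and the earlier blocks, it fails to be good with probability at most $\sqrt{2\delta}\le\delta^{1/3}$. If fewer than $n$ of the first $m$ blocks are good, then some $12n$ of them are not. This has probability at most
\[
\binom{13n}{n}\delta^{4n}\le(13e)^n\delta^{4n}\le\delta^{2n}\le\delta/8.
\]

\emph{b) Halving the uncertainty.}
Each of the following $2m+1$ inequalities fails with probability at most $\eta$:
\begin{subequations}
\begin{align}
h_0&\le\log(N+1)+\gamma,\label{eq:e1}\\
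\log q_J^b&\le\gamma-h_{b-1},&&b=1,\dots,m,\label{eq:e2}\\
\sup_{b'>b}h_{b'}&\le h_b+\gamma,&&b=0,\dots,m-1.\label{eq:e3}
\end{align}
\end{subequations}
Indeed, any two probability vectors satisfy $\sum_i\pi(i)\mathbf 1\{\pi(i)<\eta q_i\}\le\eta$. Taking $\pi=\pi_0$ and uniform $q$ gives the claim for~\eqref{eq:e1}. Taking $\pi=\pi_{b-1}$ and $q=q^b$, conditionally on the earlier blocks, gives it for~\eqref{eq:e2}. By~\eqref{eq:bayes}, $(e^{h_{b'}-h_b})_{b'\ge b}$ is a nonnegative martingale of mean one given $J$, so the maximal inequality gives it for~\eqref{eq:e3}. The total failure probability is at most $27n\delta^{4n}\le\delta/8$.

Suppose that all these inequalities hold and that at least $n$ of the first $m$ blocks are good. For a good block $b\le m$, \eqref{eq:bayes} and~\eqref{eq:e2} yield
\[
h_b\le h_{b-1}+\tfrac12\log(1/\delta)+\tfrac12\log q_J^b\le\tfrac12h_{b-1}+\gamma.
\]
Let $g_0=h_0$, and let $g_k$ be the value of $h$ just after the $k$-th good block. By~\eqref{eq:e3}, $g_k\le\frac12(g_{k-1}+\gamma)+\gamma$ for $k\le n$, that is,
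\[
g_k-3\gamma\le\tfrac12(g_{k-1}-3\gamma).
\]
With~\eqref{eq:e1} we get $g_n\le3\gamma+1$. One more use of~\eqref{eq:e3} gives $h_m\le5\gamma$.

\emph{c) Resolving the list.}
By a) and b), the list $\{i:\pi_m(i)\ge\eta^5\}$ contains $J$ with probability at least $1-\delta/4$. It has at most $\delta^{-20n}$ elements.

Let $\psi_i(y)$ be the probability that a minimax estimator for the weak excitation outputs $\theta_i$ when $\D_\tau=y$. For $j\ne i$, the Cauchy--Schwarz inequality gives
\[
\beta_{ij}(\tfrac12)\le\Big(\int\psi_if_j\Big)^{1/2}+\Big(\int(1-\psi_i)f_i\Big)^{1/2}\le2\sqrt\delta\le\delta^{1/6}.
\]
Now maximize the likelihood of the next $132n$ blocks over the list. If the list contains $J$, then by Proposition~\ref{prop:pair} and a union bound this fails with conditional probability at most $\delta^{-20n}\delta^{22n}\le\delta/8$. The Bayes error after $145n$ blocks is therefore at most $3\delta/8$.
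\end{proof}

\subsection{Lower bounds for every estimator}
A \emph{sign family} is a set of $2^K$ systems indexed by $s\in\{\pm1\}^K$, with $\Sigma_w=I$, state $x=(r,y^1,\dots,y^K)$ and dynamics
\begin{equation}\label{eq:sign}
r_{t+1}=Fr_t+Gu_t+w_t^0,\qquad y^j_{t+1}=s_j\phi_t^j+w_t^j,\quad j=1,\dots,K.
\end{equation}
Here $F$ and $G$ are fixed, and each $\phi^j_t$ is a fixed nonzero linear function of $(r_t,u_t)$. For these sets the optimal success probability is explicit.

\begin{prop}\label{prop:sign}
For a sign family, put
\[
E_j(T)=\sum_{t=0}^{T-1}\|\phi_t^j\|^2,\qquad Q_T=\E\prod_{j=1}^K\Phi\Big(\sqrt{E_j(T)}\Big).
\]
Given $\D_T$, the MLE with uniform tie-breaking is correct with probability $Q_T$ under every system. No estimator has a larger success probability on average over the set. In particular, $T_\opt\le T$ if and only if $Q_T\ge1-\delta$.
\end{prop}

\begin{proof}
The law of $(r,u)$ does not depend on $s$. Given $(r,u)$, the statistics $\sum_{t<T}\langle y^j_{t+1},\phi_t^j\rangle$ are independent with laws $\N(s_jE_j(T),E_j(T))$, and the MLE returns their signs. This gives $Q_T$. The MLE is the Bayes rule for the uniform prior, so it maximizes the average success probability.
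\end{proof}

We also need a small-ball estimate. For $g\sim\N(0,I_T)$, $\zeta\in\R^T$ and $0<a\le1$,
\begin{equation}\label{eq:smallball}
\Prob\big[\|g-\zeta\|_\infty\le a\big]
=e^{-\|\zeta\|^2/2}\prod_{t=1}^T\int_{-a}^a\frac{e^{-x^2/2}}{\sqrt{2\pi}}\cosh(\zeta_tx)\,dx
\ge(0.48a)^Te^{-\|\zeta\|^2/2}.
\end{equation}

\begin{theorem}\label{th:lower}
Let $K\ge10$, $\delta\in(0,1/2)$, $\ell=\log(4K/\delta)$ and $M=4\sqrt{2\ell}/\delta$. There is a set of $2^K$ systems with $n_x=K+1$, $n_u=K$ and $A_i^2=0$ such that, for $\Sigma_w=I$,
\begin{equation}\label{eq:lower}
T_\opt(M^{-2}I)\le2\qquad\text{and}\qquad T_\opt(I)\ge\frac{\log(K/10)}{\log(91\ell/\delta)}.
\end{equation}
Consequently, for fixed $\delta$ and $N\to\infty$,
\[
\rho_\opt(N,\delta)\ge\Big(\frac12-o(1)\Big)\frac{\log\log N}{\log\log\log N}.
\]
\end{theorem}

\begin{proof}
Take the sign family in which $r=z$ is scalar and
\[
z_{t+1}=w_t^0,\qquad\phi_t^j=M(z_t-u_t^j),
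\]
where $u_t^j$ is the $j$-th input. Each $A_i$ maps $z$ into the $y$-coordinates and annihilates those, so $A_i^2=0$.

\emph{a) Weak excitation.}
Let $\Sigma_u=M^{-2}I$. We have $\Prob[|z_1|<\delta/2]\le\delta/2$ and
\[
\Prob\big[\max_j|u_1^j|>\delta/4\big]\le2K\Phi(-\sqrt{2\ell})\le\delta/4.
\]
Outside these two events, $\sqrt{E_j(2)}\ge M\delta/4=\sqrt{2\ell}$ for all $j$. Thus $1-Q_2\le3\delta/4+K\Phi(-\sqrt{2\ell})\le\delta$.

\emph{b) Strong excitation.}
Let $\Sigma_u=I$, and let $T$ be the integer part of the fraction in~\eqref{eq:lower}. Then $T\le\ell$, and we may assume $T\ge1$. By Markov's inequality, $\sum_{t<T}z_t^2\le4T$ with probability at least $3/4$. For such $z$, \eqref{eq:smallball} with $a=1/(M\sqrt T)$ and the inequality $0.48e^{-2}>1/16$ give
\[
\Prob[E_j(T)\le1\mid z]\ge(16M\sqrt T)^{-T}\ge(91\ell/\delta)^{-T}\ge10/K.
\]
Given $z$, the $E_j(T)$ are independent. Since $\Phi(-1)>0.15$,
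\[
Q_T\le\tfrac14+(1-1.5/K)^K\le\tfrac14+e^{-1.5}<\tfrac12.
\]
Hence $T_\opt(I)\ge T+1$. For the last claim, take $K=\lfloor\log_2(N+1)\rfloor$.
\end{proof}

In Theorem~\ref{th:lower} the input is amplified by the large factor $M$. With a larger set, any amplification suffices.

\begin{theorem}\label{th:percent}
Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $T\ge2$. There is a finite set of systems with $A_i^2=0$, whose size and dimensions depend on $(\varepsilon,\delta,T)$, such that for $\Sigma_w=I$:
\begin{enumerate}
\item[(i)] if $\Sigma_u=I$, the MLE based on $\D_2$ is correct with probability at least $1-\delta$ under every system;
\item[(ii)] if $\Sigma_u=(1+\varepsilon)^2I$, every estimator based on $\D_T$ is correct with probability at most $\delta$ on average over the set.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a sign family with $r_t=z_t\in\R^d$, $u_t\in\R^d$ and
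\[
z_{t+1}=w_t^0,\qquad\phi_t^j=M(z_t-C_ju_t),\qquad\|C_j\|\le c:=(1+\varepsilon)^{-1/2}.
\]

\emph{a) Choosing the dimension.}
Let $d\to\infty$. For $\Sigma_u=I$, the law of large numbers and $c<1$ show that the event
\begin{equation}\label{eq:weak}
\|z_1\|-c\|u_1\|\ge1
\end{equation}
has probability tending to one.

For $\Sigma_u=(1+\varepsilon)^2I$, put $Z=[z_0,\dots,z_{T-1}]$ and $U=[u_0,\dots,u_{T-1}]$. Then, in probability,
\[
Z^\top Z/d\to\operatorname{diag}(0,1,\dots,1),\qquad U^\top U/d\to(1+\varepsilon)^2I.
\]
The matrix $C_*=Z(U^\top U)^{-1}U^\top$ satisfies $C_*U=Z$. Its norm is at most $\|Z\|\,\|(U^\top U)^{-1}\|^{1/2}$, which tends to $(1+\varepsilon)^{-1}<c$. So the event
\begin{equation}\label{eq:strong}
\|C_*\|\le c,\qquad\|U\|_{\mathrm F}\le3\sqrt{dT}
\end{equation}
also has probability tending to one. Fix $d\ge T$ such that \eqref{eq:weak} and \eqref{eq:strong} have probability at least $1-\delta/2$ under their respective excitations.

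\emph{b) Choosing the matrices.}
Fix an integer $m$ with $\Phi(1)^m\le\delta/2$, and let $\eta=1/(3M\sqrt{dT})$. By the volume bound, the ball $\{C\in\R^{d\times d}:\|C\|\le c\}$ contains an $\eta$-net in spectral norm with at most $(1+2/\eta)^{d^2}$ points. Let $C_1,\dots,C_K$ list every point of this net $m$ times. Then $K$ is bounded by a polynomial in $M$, so we can fix $M$ with $K\Phi(-M)\le\delta/2$.

\emph{c) Comparing the two excitations.}
On~\eqref{eq:weak}, $E_j(2)\ge M^2$ for all $j$. Hence $1-Q_2\le\delta/2+K\Phi(-M)\le\delta$ in case (i).

On~\eqref{eq:strong}, at least $m$ indices satisfy $\|C_*-C_j\|\le\eta$. For these, $E_j(T)=M^2\|(C_*-C_j)U\|_{\mathrm F}^2\le1$. Hence $Q_T\le\delta/2+\Phi(1)^m\le\delta$ in case (ii). Proposition~\ref{prop:sign} gives both claims.
\end{proof}

\begin{remark}
Multiplying $\Sigma_u$ and $\Sigma_w$ by the same constant only rescales the data. The failure in (ii) therefore also occurs if the input is left unchanged and the noise amplitude is \emph{reduced} by the factor $1+\varepsilon$.
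\end{remark}

\subsection{The price of excitation for the MLE}
At a given true system, the MLE can be affected much more strongly. To obtain the sharp constant we need a converse to the Chernoff bound that does not depend on the dimension. It is proved in Appendix~\ref{app:reverse}.

\begin{prop}\label{prop:reverse}
Let $f_0\ne f_1$ be centered Gaussian densities whose covariances have equal determinant, and let $\Ch=-\log\min_{\alpha\in[0,1]}\int f_0^{1-\alpha}f_1^\alpha$. For an absolute constant $c_0\in(0,1)$,
\[
\Prob_{Y\sim f_0}[f_1(Y)\ge f_0(Y)]\ge c_0\,e^{-\Ch}(1+\Ch)^{-4}.
\]
\end{prop}

\begin{theorem}\label{th:mle}
There are absolute constants $c,\delta_0>0$ such that for all $N\ge1$ and $\delta\le\delta_0$, with $\Lambda=\log(1/\delta)$,
\[
\frac{\log N}{\Lambda+c\sqrt\Lambda}\le\rho_\ML(N,\delta)\le\left\lceil\frac{\log N+\Lambda}{\Lambda-c\log\Lambda}\right\rceil.
\]
The lower bound holds already for sets with $n_x=2$, $n_u=N$ and $A_i^2=0$, and for isotropic covariances.
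\end{theorem}

\begin{proof}
We take $c$ sufficiently large and then $\delta_0$ sufficiently small.

\emph{a) Upper bound.}
Let $\tau=T_\ML(\Sigma_u)$ and $\Ch_j=-\log\min_\alpha\beta_{0j}(\alpha)$. Under $\Sigma_u$ we have $\Prob_0[L_{0j}(\tau)\ge0]\le\delta$, and in particular $f_j\ne f_0$. Proposition~\ref{prop:reverse} gives $\delta\ge c_0e^{-\Ch_j}(1+\Ch_j)^{-4}$. Whether or not $\Ch_j\le\Lambda$, it follows that
\[
\Ch_j\ge\Lambda-4\log(1+\Lambda)-\log(1/c_0)\ge\Lambda-c\log\Lambda>0.
\]
By Proposition~\ref{prop:pair}, under $\Sigma_u'$ the MLE errs at any time $t\ge k\tau$ with probability at most $Ne^{-k(\Lambda-c\log\Lambda)}$. This is at most $\delta$ when $k$ is the stated ceiling.

\emph{b) The example under weak excitation.}
Put $n=\lceil\sqrt\Lambda\rceil$ and $M=2(2/\delta)^{1/n}$. The state is $(z,y)\in\R^2$, and $\Sigma_w=I$. Let $\theta_0=(0,0)$, and for $j=1,\dots,N$ let $\theta_j$ be the system
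\[
z_{t+1}=w_t^0,\qquad y_{t+1}=\phi_t^j+w_t^1,\qquad\phi_t^j=M(z_t-u_t^j).
\]
Under $\theta_0$, the $y_{k+1}$ are independent standard normal variables, independent of $(z,u)$, and
\[
L_{0j}(t)=\frac12\sum_{k<t}\Big(y_{k+1}^2-(y_{k+1}-\phi_k^j)^2\Big).
\]
Write $u_t=\sigma g_t$ with $g_t\sim\N(0,I)$. The $\phi_k^j$ are independent over $k$, and their variance is at least $M^2$ for $k\ge1$. Hence, for every $\sigma\ge0$,
\begin{equation}\label{eq:star}
\Prob_0[L_{0j}(t)\ge0]\le\E\,e^{L_{0j}(t)/2}=\E\exp\Big(-\frac18\sum_{k<t}(\phi_k^j)^2\Big)\le(2/M)^{t-1}.
\end{equation}
A union bound gives a time $t_1$, independent of $\sigma$, such that the error probability is at most $\delta$ for all $t\ge t_1$.

At $\sigma=0$ all $N$ ratios $L_{0j}(t)$ coincide. By~\eqref{eq:star}, the error probability is then at most $(2/M)^n=\delta/2$ for every $t\ge n+1$. The variable $\max_jL_{0j}(t)$ is pathwise continuous in $\sigma$, so
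\[
\limsup_{\sigma\to0}\Prob_0\big[\max_jL_{0j}(t)\ge0\big]\le\delta/2
\]
for each of the finitely many $t$ with $n+1\le t<t_1$. Thus $T_\ML(\sigma^2I)\le n+1$ for some $\sigma\in(0,1)$.

\emph{c) The example under strong excitation.}
Let $\sigma=1$ and $T=\lfloor\log N/\log(1200M)\rfloor$. We show that $T_\ML(I)\ge T+1$, and may assume $T\ge1$. Put
\[
y=(y_1,\dots,y_T),\qquad\zeta=(z_0,\dots,z_{T-1})-y/M,\qquad u^j=(u^j_0,\dots,u^j_{T-1}).
\]
Then $L_{0j}(T)\ge0$ if and only if $M\|u^j-\zeta\|\le\|y\|$.

The Chernoff bound for $\chi^2$ variables gives $\Prob_0[\|y\|^2<T/100]\le(e/100)^{T/2}<1/6$. Since $M\ge2$, Markov's inequality gives $\Prob_0[\|\zeta\|^2>8T]\le5/32<1/6$. Condition on $(y,\zeta)$ outside these two events. Each of the $N$ independent events $\|u^j-\zeta\|_\infty\le1/(10M)$ then forces an error. By~\eqref{eq:smallball}, each has probability at least
\[
(0.048e^{-4}/M)^T\ge(1200M)^{-T}\ge1/N.
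\]
So the error probability at time $T$ is at least $\frac23(1-e^{-1})>\delta$. Together with b), this yields
\[
\rho_\ML(N,\delta)\ge\frac{\log N}{(n+1)\log(1200M)}.
\]
The denominator equals $(n+1)\log2400+(1+1/n)(\Lambda+\log2)$, which is at most $\Lambda+c\sqrt\Lambda$.
\end{proof}

\subsection{Analysis of the bounds}
We now draw the consequences for sample complexity bounds of the kind given in~\cite{CI24}.

\paragraph{Monotone bounds}
Call a function $H$ of the problem data \emph{monotone} if $H(\Sigma_u')\le H(\Sigma_u)$ whenever $\Sigma_u'\succeq\Sigma_u$ and all other data are fixed. It may depend on the entire set $\SSet$ in any way.

\begin{corollary}\label{cor:barrier}
Fix $N$, $\delta$ and $\bullet\in\{\opt,\ML\}$. A monotone $H$ with $H\le T_\bullet\le\kappa H$ on all instances with at most $N+1$ systems exists if and only if $\kappa\ge\rho_\bullet(N,\delta)$.
\end{corollary}

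\begin{proof}
If $H$ exists, then $T_\bullet(\Sigma_u')\le\kappa H(\Sigma_u')\le\kappa H(\Sigma_u)\le\kappa T_\bullet(\Sigma_u)$. For the converse, take $H(\Sigma_u')=\min\{T_\bullet(\Sigma_u):0\prec\Sigma_u\preceq\Sigma_u'\}$.
\end{proof}

The input enters both theorems of~\cite{CI24} only through terms of the form $\|X\Sigma_u^{1/2}\|_{\mathrm F}^2$, which grow with $\Sigma_u$. Both bounds are therefore monotone. Our results do not contradict them, but limit every refinement that keeps this property. For small fixed $\delta$, any such upper bound on $T_\ML$ is too large by a factor $\Omega(\log N)$ on some instance. Any such lower bound on $T_\opt$ is too small by a factor $\Omega(\log\log N/\log\log\log N)$ on some instance.

\paragraph{Number of candidates}
The loss for the optimal estimator is not visible in any pair of systems.

\begin{prop}\label{prop:two}
For $N=1$, every horizon and every prior, the Bayes error is nonincreasing in $\Sigma_u$. In particular, $\rho_\opt(1,\delta)=1$.
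\end{prop}

\begin{proof}
Use~\eqref{eq:block} with a single block. Given $v$, the Bayes error under $\Sigma_u'$ is
\[
\int\min\{\pi(0)f_0(y),\,\pi(1)f_1(y-\mu)\}\,dy,\qquad\mu=\mu_1-\mu_0.
\]
The integrand is log-concave in $(y,\mu)$, and marginals of log-concave functions are log-concave~\cite{Pre73}. The integral is also even in $\mu$, so it is largest at $\mu=0$. There it equals the Bayes error under $\Sigma_u$. The last claim follows from the minimax theorem.
\end{proof}

In Theorem~\ref{th:percent}, every two systems are thus at least as easy to tell apart after the amplification, although the whole set has become much harder to identify.

\section{Example with contractive dynamics}\label{sec:example}
The sets above have large gains and are identified from very few samples under weak excitation. Neither feature is needed for the effect, and the input matrix may be known.

\begin{prop}
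Fix an integer $k\ge1$ and $\delta\in(0,1/2)$. There are $K$ and $\sigma>1$ with the following property. For every sufficiently large integer $\tau$, some set of $2^K$ systems with $\|A_i\|<1$ and a common input matrix of norm one satisfies, for $\Sigma_w=I$,
\[
T_\opt(I)\le\tau\qquad\text{and}\qquad T_\opt(\sigma^2I)>k\tau.
\]
\end{prop}

\begin{proof}
Let $a=1-1/\tau$. Take the sign family with $r=(z,\xi^1,\dots,\xi^K)\in\R^{K+1}$ and
\[
F=aI,\qquad G=\begin{bmatrix}0\\I_K\end{bmatrix},\qquad\phi_t^j=\frac M\tau\Big(z_t-\frac{\xi_t^j}{\sqrt{1+\sigma^2}}\Big).
\]
The input matrix does not depend on the signs. Moreover, $\|A_i\|^2\le a^2+M^2(K+1)/\tau^2<1$ once $\tau>M^2(K+1)$.

Let $Z,V_1,\dots,V_K$ be independent copies of the Ornstein--Uhlenbeck process $dZ=-Z\,dt+dW$, $Z(0)=0$. Write $\|\cdot\|_{[h]}$ for the norm of $L^2[0,h]$, where $h\in\{1,k\}$. As $\tau\to\infty$, the process $\tau^{-1/2}z_{\lfloor\tau t\rfloor}$ converges weakly to $Z$ on $[0,h]$. The same holds for $\xi^j$ and $V_j$ after dividing by the standard deviation of the innovations of $\xi^j$. By the continuous mapping theorem,
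\[
Q_{h\tau}\to Q(h,\nu):=\E\prod_{j=1}^K\Phi\big(M\|Z-\nu V_j\|_{[h]}\big).
\]
Here $\nu=1$ for $\Sigma_u=\sigma^2I$, and $\nu=\sqrt{2/(1+\sigma^2)}$ for $\Sigma_u=I$.

Choose $R$ with $\Prob[R\|Z\|_{[1]}<2]\le\delta/2$, and put $M=R\sqrt{\log K}$. Then
\[
1-Q(1,0)\le\delta/2+K\Phi(-2\sqrt{\log K})\le\delta/2+1/K.
\]
The law of $V_1$ has full support in $L^2[0,k]$, so $p(Z)=\Prob[\|Z-V_1\|_{[k]}\le1/R\mid Z]$ is positive. Since $K\Phi(-\sqrt{\log K})\to\infty$, conditional independence and dominated convergence give
\[
Q(k,1)\le\E\exp\big(-Kp(Z)\Phi(-\sqrt{\log K})\big)\to0\qquad\text{as }K\to\infty.
\]
Fix $K$ with $Q(1,0)>1-\delta$ and $Q(k,1)<\delta$. By continuity in $\nu$, fix $\sigma>1$ with $Q(1,\sqrt{2/(1+\sigma^2)})>1-\delta$. Proposition~\ref{prop:sign} now gives the claim for all large $\tau$.
\end{proof}

\section{Conclusion}
With white Gaussian inputs and unrestricted dimensions, the sample complexity of identification from a finite set is not monotone in the SNR. No bound that improves with the excitation can therefore be tight up to an absolute constant. For the MLE we determined the unavoidable loss, with its leading constant as $\delta\to0$. For the minimax estimator our bounds differ by a factor of order $\log\log\log N$ at fixed $\delta\le1/8$, and we have not closed this gap. The price of excitation in fixed dimensions and for sequential stopping rules also remains to be determined.

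\appendices
\section{Proofs of Propositions~\ref{prop:pair} and~\ref{prop:copies}}\label{app:blocks}
\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Let $p_i,p_j$ be the conditional densities~\eqref{eq:block} of one block. The function
\[
(1-\alpha)\|y-\mu_i\|^2_{\Gamma_i^{-1}}+\alpha\|y-\mu_j\|^2_{\Gamma_j^{-1}}
\]
is quadratic in $y$, with a Hessian that does not depend on the means. Its minimum is nonnegative, and is zero when both means vanish. Completing the square gives $\int p_i^{1-\alpha}p_j^\alpha\le\beta_{ij}(\alpha)$.

This integral is the conditional expectation of $(p_j/p_i)^\alpha$ under $\theta_i$. Let $L$ be the log-likelihood ratio of the $t$ samples. By the tower property, each of the first $k$ blocks contributes a factor of at most $\beta_{ij}(\alpha)$ to the conditional expectation of $e^{\alpha L}$. By Jensen's inequality, the remaining samples contribute a factor of at most one. Markov's inequality finishes the proof.
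\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:copies}]
Take an estimator with worst-case error at most $\delta$ for the laws $\N(0,\Gamma_i)$. Let $\psi_i(y,y')$ be the probability that it outputs $\theta_i$ when given $(y-y')/\sqrt2$. If $Y,Y'$ are independent with density $p_i$, then $(Y-Y')/\sqrt2\sim\N(0,\Gamma_i)$. Hence
\[
\iint\big(1-\psi_i(y,y')\big)\,p_i(y)p_i(y')\,dy\,dy'\le\delta.
\]
Define $q_i=\iint\psi_i(y,y')\,\bar p(y)\bar p(y')\,dy\,dy'$. These numbers sum to one, and they are positive because $\bar p>0$ everywhere.

Let $G_i=\{y:q_ip_i(y)^2\le\delta\bar p(y)^2\}$. On $G_i\times G_i$ we have $p_i(y)p_i(y')\le(\delta/q_i)\,\bar p(y)\bar p(y')$. Therefore
\[
\Big(\int_{G_i}p_i\Big)^2\le\delta+\iint_{G_i\times G_i}\psi_i(y,y')\,p_i(y)p_i(y')\,dy\,dy'\le\delta+\frac{\delta}{q_i}\,q_i=2\delta.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:reverse}}\label{app:reverse}
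\emph{a) Tilting.}
Since the determinants agree, $L=\log(f_1/f_0)$ is a nonzero homogeneous quadratic form. The function $\log\int f_0^{1-\alpha}f_1^\alpha$ vanishes at $\alpha=0,1$ and is negative in between. Let $\alpha\in(0,1)$ be its minimizer.

The density $e^{\Ch+\alpha L}f_0$ is centered Gaussian, and below $\Prob$ and $\E$ refer to it. In suitable linear coordinates $g\sim\N(0,I)$,
\[
X:=\alpha L=\frac12\sum_ib_ig_i^2,\qquad b\ne0.
\]
Stationarity in $\alpha$ gives $\E X=0$, so $\sum_ib_i=0$. With $p=\Prob[0<X<1]$,
\begin{equation}\label{eq:tilt}
\int_{\{L\ge0\}}f_0=e^{-\Ch}\,\E\big[e^{-X}\mathbf 1\{X\ge0\}\big]\ge e^{-\Ch-1}p.
\end{equation}
Because $f_0$ integrates to one, $e^{\Ch}=\E e^{-X}=\prod_i(1+b_i)^{-1/2}$, and all $b_i>-1$. The inequality $x-\log(1+x)\ge x^2/(2+2|x|)$ for $x>-1$ now gives
\[
4\Ch=2\sum_i\big(b_i-\log(1+b_i)\big)\ge\frac{\|b\|^2}{1+\|b\|}\ge\|b\|-1.
\]
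Thus $\|b\|\le1+4\Ch$.

\emph{b) Mass near zero.}
We have $\E X^2=\|b\|^2/2$ and $\E X^4=3\sum_ib_i^4+3(\E X^2)^2\le15(\E X^2)^2$. H\"older's inequality gives
\[
(\E|X|)^2\ge(\E X^2)^3/\E X^4\ge\E X^2/15.
\]
Since $X$ is centered, its positive and negative parts both have mean $\E|X|/2$. By the Cauchy--Schwarz inequality, $\Prob[X>0]$ and $\Prob[X<0]$ are both at least $1/60$.

Let $W=\min\{\max\{X,0\},1\}$. Then
\[
\operatorname{Var}W\ge\Prob[W=0]\,\Prob[W=1]\ge\tfrac1{60}\big(\tfrac1{60}-p\big).
\]
The Gaussian Poincar\'e inequality $\operatorname{Var}W\le\E\|\nabla W\|^2$~\cite{BLM13} and the Cauchy--Schwarz inequality give
\[
\operatorname{Var}W\le\E\Big[\mathbf 1\{0<X<1\}\sum_ib_i^2g_i^2\Big]\le\sqrt{3p}\,\|b\|^2.
\]
Hence either $p\ge1/120$ or $p\ge1/(3\cdot7200^2\|b\|^4)$. In both cases $p\ge1/\big(3\cdot7200^2(1+4\Ch)^4\big)$, and~\eqref{eq:tilt} proves the claim. \hfill$\square$

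\end{document}
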